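# Efficient AllReduce with Stragglers via Perfect Shuffles

Claude

*Autonomous unpublished manuscript*

## Abstract

StragglAR, due to Devraj, Ding, Vijaya Kumar, Kleinberg and Singh, finishes an AllReduce on $n=2^k$ GPUs in $n+\log n-2$ rounds after the slowest GPU arrives. We give a short, self-contained proof of this theorem that covers every choice the algorithm leaves open. When the GPUs are listed in a suitable order, each round is a perfect shuffle, and a GPU's position determines exactly which data it holds. One induction then handles the opening rounds, the steady state and the final chunk together. The same view gives a closed-form schedule of the same length, in which rank $g$ takes position $\omega^{r-g}$ in round $r$, for a primitive element $\omega$ of the field with $n$ elements.

```
after round 3:     σ | 3  | 2 6 | 1 5 4 0
active chunk:          c3   c2      c1

pairs in round 4:  (σ,4) (3,1) (2,5) (6,0)

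after round 4:     σ | 4  | 3 1 | 2 5 6 0
active chunk:          c4   c3      c2        (c1 is now everywhere)
```

**Figure 1.** One round on 8 GPUs with straggler $\sigma$. The back half of the line is interleaved with the front half, and every active chunk moves back one block.

## 1 Introduction

An AllReduce gives each of $n$ GPUs the sum of all their buffers. When one GPU, the straggler, is late, the others can run a ReduceScatter while they wait. Devraj et al. (2025) showed that only $n+\log n-2$ rounds are needed after that, each moving a $1/(n-1)$ fraction of the buffer. For large $n$, this is about half the bandwidth cost of Ring.

Their proof tracks the set of holders of each chunk. It evaluates geometric sums for the opening rounds and maintains a four-part invariant on the sizes and disjointness of these sets. It then applies Hall's theorem and treats the final chunk separately.

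**Our key insight.** An ordering of the GPUs does this bookkeeping automatically. Put the straggler at the head of a line, and let each GPU in the line bring its partner in directly behind it (Fig. 1). The pair formed at position $p$ lands at positions $2p$ and $2p+1$. A chunk therefore occupies position 1, then positions 2–3, then positions 4–7, and so on until it is everywhere.

**Our proposal.** We show that every schedule of this shape finishes on time (Lemma 1) and that StragglAR's rules always produce this shape (Lemma 2). This proves the theorem of Devraj et al. without using any outside result. A reader who wants only an explicit schedule with their guarantee can replace Lemma 2 by the few lines that prove Theorem 2.

## 2 Background and Related Work

After the ReduceScatter, each early GPU has one chunk summed over all GPUs except the straggler. What remains resembles a pipelined broadcast from the straggler. The extra difficulty is that the straggler must meet a different GPU for each chunk.

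**Related Work.** The problem, the algorithm, Theorem 1 and the plan of doubling every active chunk in every round are due to Devraj et al. (2025). Theirs is the only earlier proof we know of. Round-optimal pipelined broadcast is classical (Johnsson and Ho, 1989; Bar-Noy et al., 2000), as is the perfect shuffle as a communication pattern (Stone, 1971). The closest precedent for our closed form is the meeting calendar of Gelernter and Herzberg (2013). Appendix A gives more detail.

## 3 StragglAR as a Perfect Shuffle

**$\alpha$–$\beta$ cost model.** A message of $b$ bytes costs $\alpha+b\beta$. Each buffer has $s$ bytes and is cut into $n-1$ equal chunks.

**GPU-GPU connectivity.** A round consists of disjoint pairs of GPUs, and any two GPUs may be paired. Each member of a pair may send the other one chunk.

### 3.1 Algorithm Design

Let $n=2^k$ with $k\ge1$. The ranks are $0,\dots,n-2$ and the straggler $\sigma$. The rounds are $r=0,\dots,n+k-3$.

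**Precondition and postcondition.** Rank $g$ starts with chunk $g$ summed over the non-stragglers. We write $c_g$ for the *fully* reduced chunk, so initially nobody holds any $c_g$. At the end, every rank must hold $c_0,\dots,c_{n-2}$. A fully reduced chunk is **active** while some ranks, but not all, hold it.

StragglAR consists of four rules.

**Straggler pairings (R1).** In round $r\le n-2$, rank $r$ and $\sigma$ swap their parts of chunk $r$, and both obtain $c_r$.

**Phase 1 (R2).** For $0<r<k$, rank $r-1$ sends $c_{r-1}$ to rank $r-1+k$. The other non-stragglers that hold a chunk send it to distinct non-stragglers $g\ge 2k-1$ that hold none.

**Phase 2 (R3).** For $r\ge k$, let $P_r$ be the non-stragglers holding $c_{r-k}$, and let $Q_r$ be the other non-stragglers. If $r\le n-2$, then $P_r\setminus\{r\}$ is matched with $Q_r$, and partners swap active chunks. The non-stragglers in the **critical window** $[r+1,r+k]$ choose first, in increasing order. Each takes an unmatched rank that is on the opposite side and not in the window, with as old an active chunk as possible. The rest are matched arbitrarily.

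**Final rounds (R4).** For $r\ge n-1$, the set $P_r$ is matched arbitrarily with $Q_r\cup\{\sigma\}$. The straggler sends $c_{n-2}$, and the other pairs swap active chunks.

Rule R3 follows the prose of §3.1 of Devraj et al., since the corresponding line of their pseudocode does not determine the partner.

We analyze these rules through a more permissive procedure. By convention, $c_j$ is empty for $j<0$, and $c_j=c_{n-2}$ for $j>n-2$.

**Definition.** A **line** is a list of distinct ranks at positions $0,1,2,\dots$. For $0\le t<k$, **block** $B_t$ consists of positions $2^t,\dots,2^{t+1}-1$. A **shuffle schedule** is any execution of Algorithm 1.

> **Algorithm 1: Shuffle schedule.** The line starts with $\sigma$ alone. In round $r$:
>
> 1. If $r\ge k$, the back half $B_{k-1}$ leaves the line.
> 2. Match the ranks in the line with distinct ranks outside it. If $r\le n-2$, the partner of $\sigma$ must be rank $r$.
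> 3. The partner of $\sigma$ obtains $c_r$, by R1 if $r\le n-2$ and as a copy from $\sigma$ otherwise. Each rank in $B_t$ sends $c_{r-1-t}$ to its partner and receives $c_{r-k}$.
> 4. Each partner enters the line directly behind the rank it was matched with.

The line doubles in each of the first $k$ rounds. From then on, it contains all $n$ ranks at the end of every round.

### 3.2 Communication Complexity

**Theorem 1** (Devraj et al., 2025)**.** *However its free choices are made, StragglAR finishes the AllReduce in $n+\log n-2$ rounds.*

The proof is in Appendix B. In outline, $c_j$ enters $B_0$ in round $j$, moves back one block per round, and is everywhere after round $j+k$. The straggler keeps feeding in the last chunk, which fills all the blocks by round $n+k-3$. The time after the precondition is therefore

$$T=(n+\log n-2)\,\alpha+\frac{n+\log n-2}{n-1}\,s\beta .$$

The critical window serves only to keep rank $r$ out of the line when round $r$ is matched. A formula can do the same job. The field with $n$ elements has an element $\omega$ of multiplicative order $n-1$, and $1,\omega,\dots,\omega^{k-1}$ is then a basis over $\mathbb F_2$ (Lidl and Niederreiter, 1997). Identify the $k$-bit integer $\sum p_i2^i$ with the field element $\sum p_i\omega^i$. Then $\omega$ times $p$ is the integer $2p$ whenever $p<n/2$.

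**Theorem 2.** *In round $r$, give $\sigma$ the address $0$ and rank $g$ the address $\omega^{r-g}$. Match addresses $2p$ and $2p+1$ for each $0\le p<\min(2^r,n/2)$. These matchings define a shuffle schedule, which finishes the AllReduce in $n+\log n-2$ rounds.*

## 4 Examples

Table 1 shows one run of StragglAR and the closed form for $n=8$, with $\omega^3=\omega+1$. To read off the pairs of a round, prepend $\sigma$ and take the entries two at a time.

| Round | StragglAR | Closed form | Chunks of $B_0$ / $B_1$ / $B_2$ | Completed |
|---|---|---|---|---|
| 0 | 0 | 0 | $c_0$ | |
| 1 | 1 / 0 3 | 1 / 0 5 | $c_1$ / $c_0$ | |
| 2 | 2 / 1 4 / 0 5 3 6 | 2 / 1 6 / 0 3 5 4 | $c_2$ / $c_1$ / $c_0$ | |
| 3 | 3 / 2 6 / 1 5 4 0 | 3 / 2 0 / 1 4 6 5 | $c_3$ / $c_2$ / $c_1$ | $c_0$ |
| 4 | 4 / 3 1 / 2 5 6 0 | 4 / 3 1 / 2 5 0 6 | $c_4$ / $c_3$ / $c_2$ | $c_1$ |
| 5 | 5 / 4 0 / 3 6 1 2 | 5 / 4 2 / 3 6 1 0 | $c_5$ / $c_4$ / $c_3$ | $c_2$ |
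| 6 | 6 / 5 1 / 4 2 0 3 | 6 / 5 3 / 4 0 2 1 | $c_6$ / $c_5$ / $c_4$ | $c_3$ |
| 7 | 0 / 6 2 / 5 3 1 4 | 0 / 6 4 / 5 1 3 2 | $c_6$ / $c_6$ / $c_5$ | $c_4$ |
| 8 | 1 / 0 3 / 6 4 2 5 | 1 / 0 5 / 6 2 4 3 | $c_6$ / $c_6$ / $c_6$ | $c_5,c_6$ |

**Table 1.** The blocks of the line after each round.

**Limitations.** Like the original theorem, our results assume that $n$ is a power of two. We make no claims about performance on hardware.

## 5 Conclusion

Every StragglAR schedule is a sequence of shuffles, and its round count follows from the map $p\mapsto 2p,\,2p+1$. Taking the shuffle to be multiplication by a primitive element removes the critical window altogether.

## References

- A. Bar-Noy, S. Kipnis and B. Schieber. Optimal multiple message broadcasting in telephone-like communication systems. *Discrete Applied Mathematics* 100, 2000.
- P. Chen, J. Jiang, N. Yu, Y. Wang, S. Xiong, W. Wang and Z. Liu. Don't let a few network failures slow the entire AllReduce. arXiv:2606.01680, 2026.
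- A. Devraj, E. Ding, A. Vijaya Kumar, R. Kleinberg and R. Singh. Efficient AllReduce with stragglers. arXiv:2505.23523, 2025.
- P. Ganesan and M. Seshadri. On cooperative content distribution and the price of barter. *ICDCS*, 2005.
- N. Gelernter and A. Herzberg. Gossip Latin square and the meet-all gossipers problem. Cryptology ePrint Archive, Report 2013/533, 2013.
- K. Ho and H. Zhao. Leveraging collective communication to relieve straggler situation in hybrid parallel LLM training. arXiv:2612.27662, 2026.
- S. L. Johnsson and C.-T. Ho. Optimum broadcasting and personalized communication in hypercubes. *IEEE Transactions on Computers* 38(9), 1989.
- R. Lidl and H. Niederreiter. *Finite Fields*, 2nd edition. Cambridge University Press, 1997.
- H. S. Stone. Parallel processing with the perfect shuffle. *IEEE Transactions on Computers* C-20(2), 1971.

# Appendix

## A Extended Related Work

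**Pipelined broadcast.** Johnsson and Ho (1989) pipeline a broadcast on the hypercube, and Bar-Noy et al. (2000) give optimal pairwise schedules for every even number of processors. Having the source repeat its last chunk is a familiar device, used for example in the binomial pipeline of Ganesan and Seshadri (2005). Broadcast does not require the source to meet every other rank.

**Meeting calendars.** Gelernter and Herzberg (2013) pair up $2^k$ parties so that everyone meets everyone in $2^k-1$ rounds and any rumor spreads in $k$ rounds. The idea of obtaining both properties from a maximal-length shift register appears in their work, and multiplication by $\omega$ is such a register. Theorem 2 applies the idea to AllReduce with one chunk per message.

**Straggler mitigation.** Later work treats other models. Chen et al. (2026) study GPUs with reduced bandwidth, and Ho and Zhao (2026) use trees in which a rank sends to several others in one step.

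## B Proof of Communication Complexity

**Lemma 1.** *Suppose rounds $0,\dots,r$ follow Algorithm 1. Then every sender holds what it sends. After round $r$, ranks outside the line hold no fully reduced chunk, and a rank in $B_t$ holds exactly*

$$c_{r-t}\quad\text{and all } c_j \text{ with } j\le r-k .$$

*In particular, a shuffle schedule finishes the AllReduce in $n+k-2$ rounds.*

*Proof.* We use induction from the trivial case $r=-1$. Before round $r$, everyone holds the chunks $c_j$ with $j<r-k$. After step 1, a rank in $B_t$ holds just $c_{r-1-t}$ besides these. A rank outside the line holds just $c_{r-k}$ besides these, because either it has just left $B_{k-1}$, or $r<k$ and that chunk is empty. So the transfers of step 3 are possible.

A rank at position $p\in B_t$ and its partner now both hold $c_{r-k}$ and $c_{r-(t+1)}$. They move to positions $2p$ and $2p+1$, which lie in $B_{t+1}$. The partner of $\sigma$ holds $c_{r-k}$ and $c_r$, and moves to $B_0$. This completes the induction.

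For $r=n+k-3$ we have $r-k=n-3$ and $r-t\ge n-2$, so every non-straggler holds every chunk. The straggler has all of them from its pairings. ∎

**Lemma 2.** *However the free choices are made, rules R1–R4 can be carried out and produce a shuffle schedule.*

*Proof.* We use induction on the round, and also maintain the condition for which Devraj et al. designed the critical window:

> $(*)$ If rank $g$ enters the line before round $g$, it enters with a chunk $c_j$ such that $j\le g-k$.

Assume the claims for all rounds before $r$, and perform step 1 of round $r$. By Lemma 1, the ranks outside the line are the non-stragglers without a chunk if $r<k$, and they form $P_r$ if $r\ge k$. Also, the only active chunk of a non-straggler is $c_{r-1-t}$ if it is in $B_t$, and $c_{r-k}$ if it is outside. Hence the rules prescribe steps 2 and 3, and we need only check that the required partners exist and that $(*)$ persists.

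A rank entering with $c_j$ moves back one block per round, so it leaves at the start of round $j+k$.

*R1.* By $(*)$, every earlier stay of rank $r$ in the line has ended. So rank $r$ is outside the line and available to $\sigma$.

*R2.* The first $k$ rounds need $n-1$ newcomers. The rules name $2k-1$ of them, the distinct ranks $0,\dots,2k-2$. The ranks $2k-1,\dots,n-2$ exactly suffice for the rest. A recipient of $c_j$ under R2 is either rank $j+k$ or a rank $g\ge 2k-1>j+k$, so $(*)$ holds.

*R3.* Both sides have $n/2-1$ ranks, so any partial matching extends to a perfect one. If $k\le2$, the window contains no non-straggler. If $k\ge3$, consider a window rank about to choose. Each other window rank excludes at most one rank on the opposite side, either itself or its partner. Since $k-1<n/2-1$, a partner remains.

Condition $(*)$ is automatic for $g\ge r+k$, so let $g\in P_r$ with $r<g<r+k$. Each of the $g-r$ ranks $j=r-k+1,\dots,g-k$ entered the line with its own chunk $c_j$ in round $j<r$. These ranks are still in the line, and none is in the window. Only $g-r-1$ ranks choose before $g$, so one of them is still unmatched. The oldest chunk available to $g$ therefore has index at most $g-k$.

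*R4.* Both sides have $n/2$ ranks, and $(*)$ imposes nothing further. ∎

**Theorem 1.** *However its free choices are made, StragglAR finishes the AllReduce in $n+\log n-2$ rounds.*

*Proof.* By Lemma 2 it produces a shuffle schedule, and Lemma 1 applies. ∎

The same argument covers any other way of matching $P_r\setminus\{r\}$ with $Q_r$ that respects $(*)$, which is the form of the rule used in the appendix of Devraj et al.

**Theorem 2.** *The addresses $\omega^{r-g}$ define a shuffle schedule, which finishes the AllReduce in $n+\log n-2$ rounds.*

*Proof.* Since $\omega$ has order $n-1$, each address belongs to exactly one rank in each round. We show by induction that, at the end of a round, every rank in the line stands at its address. Initially the line contains only $\sigma$, at position $0$.

After step 1 of round $r$, the line occupies the positions $p<\min(2^r,n/2)$. The rank at position $p$ has new address $\omega p=2p$, which is even. So its partner, with address $2p+1$, is outside the line, and step 4 puts both at their addresses. The partner of $\sigma$ has address $\omega^{r-g}=1$, so it is rank $r$ when $r\le n-2$. The schedule thus follows Algorithm 1, and Lemma 1 applies. ∎

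**Remark 1.** The standard lower-bound argument for broadcast shows that the round count is exact. The straggler sends one chunk per round, so its contribution to some chunk has not left it before round $n-2$. The number of ranks that this contribution has reached at most doubles in each round. Rounds $n-2,\dots,n+k-3$ are therefore all needed.
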